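# Subspace-Sparse Recovery Without Counting Dual Points

Claude

*Autonomous unpublished manuscript*

**Abstract.** Suppose that some atoms of a dictionary span a subspace containing a signal $b$. A representation of $b$ is *subspace-sparse* if it uses only those atoms. You and Vidal proved that Basis Pursuit (BP) and Orthogonal Matching Pursuit (OMP) find such representations under a dual recovery condition, and they bounded the probability of this condition for a random dictionary. We give short proofs of both results. For the first, one factorization of the projected dictionary handles both algorithms. For the second, we show that the more demanding principal recovery condition already satisfies a better probability bound. The proof uses one determinant and one application of Markov's inequality. It counts no dual points, builds no net, and does not need the ambient dimension to exceed twice the squared subspace dimension.

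## I. Introduction

Classical guarantees for sparse recovery require the atoms of a dictionary to be nearly orthogonal. This fails when many atoms are sampled from one low-dimensional subspace. The sparsest representation of a signal is then usually not unique, but it may still identify the subspace. You and Vidal [1], [2] gave conditions under which BP and OMP do so. This paper reproves their guarantees by a shorter route.

### A. Problem formulation

Let $\mathcal A=\mathcal A_0\cup\mathcal A_c$ be a finite dictionary of unit vectors in $\mathbb R^D$, with matrix $A=[A_0,A_c]$. The $s_0$ *inliers* $\mathcal A_0$ span a subspace $\mathcal S_0$ of dimension $d$, and the *outliers* $\mathcal A_c$ lie outside it. A solution $x=(x_0,x_c)$ of $Ax=b$ is subspace-sparse if $x_c=0$. We want this property for all $b\in\mathcal S_0$ simultaneously. Throughout, $P$ is the orthogonal projection onto $\mathcal S_0$.

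### B. Results and contributions

The main result of [1] has a deterministic half and a randomized half, and we prove both.

Theorem 1 is the deterministic half [1, Theorems 1 and 2]. We write the projection of each outlier as a combination of inliers with $\ell_1$ norm less than one. Correctness of both algorithms follows at once.

Theorem 2 contains the randomized half [1, Theorem 9], including its constants, and this is where most of the simplification occurs. The original proof keeps each outlier away from each of up to $2^d\binom{s_0}{d}$ random dual points. We keep it away from the whole subspace. That event does not involve the inliers, is easier to estimate, and gives a smaller failure bound.

### C. Applications

Section V derives the consequences for classical sparse recovery and for sparse representation based classification.

## II. Background

### A. Algorithms

BP returns a minimizer of $\|x\|_1$ subject to $Ax=b$.

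OMP starts with the residual $r=b$. While $r\ne0$, it selects an atom $a$ maximizing $|\langle a,r\rangle|$, and replaces $r$ by the component of $b$ orthogonal to all selected atoms. It then represents $b$ by the selected atoms. Ties may be broken arbitrarily.

### B. Sphere and spherical distance

Write $s(u,w)\in[0,\pi]$ for the angle between two nonzero vectors. For sets, take the infimum over their nonzero elements. A unit vector $a$ satisfies
$$\sin s(a,\mathcal S_0)=\operatorname{dist}(a,\mathcal S_0),\qquad \cos s(a,\mathcal S_0)=\|Pa\|_2 .$$

For unit vectors we also use the symmetric quantity
$$\delta(u,w):=\sin s(u,w)=\operatorname{dist}(u,\mathbb Rw).$$
It obeys the triangle inequality. Indeed, given a unit vector $z$, write $u=\alpha z+y$ with $|\alpha|\le1$ and $\|y\|_2=\delta(u,z)$. Then $\operatorname{dist}(u,\mathbb Rw)\le\delta(u,z)+\delta(z,w)$.

The unit ball of $\mathbb R^n$ has volume $v_n=\pi^{n/2}/\Gamma(\frac n2+1)$, and its boundary $\mathbb S^{n-1}$ has area $nv_n$.

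### C. Geometric characterization of the dictionary

**Definition 1.** The *covering radius* is
$$\gamma_0:=\max\{s(w,\pm\mathcal A_0): w\in\mathcal S_0,\ \|w\|_2=1\}\in[0,\pi/2].$$
Thus $\sin\gamma_0=\max_w\min_{a\in\mathcal A_0}\delta(w,a)$, over the same vectors $w$.

**Definition 2.** Let $\mathcal K_0=\operatorname{conv}(\pm\mathcal A_0)$. The set $\mathcal D_0$ of *dual points* consists of the extreme points of the polar
$$\mathcal K_0^o=\{v\in\mathcal S_0:\langle v,a\rangle\le1\text{ for all }a\in\pm\mathcal A_0\}.$$

We use one textbook fact [3, Section 2.3]. If a polytope has the origin in its interior, then its polar is another such polytope, and the vertices of the polar give the defining inequalities of the original. Applied within $\mathcal S_0$, this says that $\mathcal D_0$ is a finite set of nonzero vectors and
$$\mathcal K_0=\{y\in\mathcal S_0:\langle v,y\rangle\le1\text{ for all }v\in\mathcal D_0\}.\tag{1}$$

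## III. Subspace-Sparse Recovery: Deterministic Result

### A. Subspace-sparse recovery conditions

The *principal* and *dual recovery conditions* of [1] are
$$\text{PRC: }\ \gamma_0<s(\mathcal A_c,\mathcal S_0),\qquad\qquad\text{DRC: }\ \gamma_0<s(\mathcal A_c,\mathcal D_0).$$
The PRC implies the DRC because $\mathcal D_0\subset\mathcal S_0$.

**Theorem 1** (You and Vidal). *Under the DRC, and hence under the PRC, every output of BP or OMP is subspace-sparse for every $b\in\mathcal S_0$.*

Both algorithms are handled by the following factorization.

**Lemma 1.** *Under the DRC, $PA_c=A_0M$ for a matrix $M$ whose columns all have $\ell_1$ norm less than $1$.*

*Proof.* Fix an outlier $a$, and let $v\in\mathcal D_0$. Some $a'\in\pm\mathcal A_0$ makes an angle at most $\gamma_0$ with $v$, while $a$ makes a larger angle. Both are unit vectors, so
$$\langle v,Pa\rangle=\langle v,a\rangle<\langle v,a'\rangle\le1 .$$
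Thus $Pa$ satisfies the finitely many inequalities in (1) strictly, and $Pa\in\eta\mathcal K_0$ for some $0<\eta<1$. This means that $Pa=A_0m$ with $\|m\|_1\le\eta$. ∎

### B. Subspace-sparse recovery by BP

Suppose that $b=A_0x_0+A_cx_c$ with $x_c\neq0$. Applying $P$ gives $b=A_0(x_0+Mx_c)$, and
$$\|x_0+Mx_c\|_1<\|x_0\|_1+\|x_c\|_1 .$$
So $(x_0,x_c)$ is not a minimizer.

### C. Subspace-sparse recovery by OMP

Suppose that the residual $r$ is a nonzero vector of $\mathcal S_0$. Then $A_0^\top r\ne0$, and
$$\|A_c^\top r\|_\infty=\|M^\top A_0^\top r\|_\infty<\|A_0^\top r\|_\infty .$$
So OMP selects an inlier, and the next residual is again in $\mathcal S_0$. The selected atom is not orthogonal to $r$, so it is independent of the earlier ones. By induction, OMP stops after selecting at most $d$ atoms, all inliers. This proves Theorem 1. ∎

## IV. Subspace-Sparse Recovery: Randomized Result

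### A. Main result

Put
$$c_d:=2^{2-d}\,v_{d-1}/v_d .$$

**Theorem 2.** *Let $\mathcal S_0\subset\mathbb R^D$ be a subspace of dimension $d$, with $2\le d<D$. Draw $s_0=\rho d$ inliers independently and uniformly from its unit sphere, where $\rho\ge1$. Let each of $\lambda s_0$ outliers be uniformly distributed on $\mathbb S^{D-1}$. Then the probability $p$ of the PRC satisfies*
$$1-p\le\frac{d\,2^{d-1}}{c_d}\sqrt\rho\,e^{-c_d\sqrt\rho}+\lambda d\,2^d\rho^{\,1-\frac{D-d}{2(d-1)}}.\tag{2}$$
*In particular, for every $0<C\le c_d$,*
$$\Pr(\mathrm{DRC})\ge p>1-\frac{d\,2^d}{C}\sqrt\rho\,e^{-C\sqrt\rho}-\frac{\lambda d(2e)^d}{\rho^{k}},\qquad k=\frac D{2d}-d.\tag{3}$$

Theorem 9 of [1] is the bound (3) on $\Pr(\mathrm{DRC})$ under the extra hypothesis $D>2d^2$. Its constant $C(D,d)$ is described as increasing in $D$, decreasing in $d$, and at least $0.79\sqrt d/2.07^{d-1}$. The Appendix checks that $(0,c_d]$ contains such a constant, as well as the explicit constant used in the proof in [1].

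### B. Geometric interpretation

Almost surely the inliers span $\mathcal S_0$ and no outlier lies in it. Taking sines, the PRC reads
$$\sin\gamma_0<\operatorname{dist}(a,\mathcal S_0)\quad\text{for all }a\in\mathcal A_c.\tag{4}$$
So the outliers must avoid a tube around $\mathcal S_0$ whose radius is that of the largest hole among the inliers.

We separate the two sides of (4) by a threshold $3t/4$, where $0<t\le1$. The factor $3/4$ serves both sides. For the outliers, it leaves room to stretch the tube by $1/t$ inside the unit ball. For the inliers, it splits as $\frac12+\frac14$.

### C. Proof of the main result

#### 1) A lower bound on the distance of an outlier

**Lemma 2.** *If $a$ is uniform on $\mathbb S^{D-1}$, then*
$$\Pr\big(\operatorname{dist}(a,\mathcal S_0)\le3t/4\big)\le2^d\,t^{D-d}.$$

*Proof.* The probability equals $\operatorname{vol}(Q)/v_D$, where
$$Q=\{ru:\ 0\le r\le1,\ u\in\mathbb S^{D-1},\ \operatorname{dist}(u,\mathcal S_0)\le3t/4\}.$$
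The linear map $T=\frac12P+\frac1t(I-P)$ sends $Q$ into the unit ball, since $\|Ty\|_2^2\le\frac14+\frac9{16}<1$ for $y\in Q$. Hence $\operatorname{vol}(Q)/v_D\le1/\det T=2^dt^{D-d}$. ∎

#### 2) An upper bound on the covering radius

**Lemma 3.** *With $q=c_dt^{d-1}/d$,*
$$\Pr(\sin\gamma_0>3t/4)\le2^{d-1}e^{-s_0q}/q .$$

*Proof.* Let $\sigma$ be the uniform probability measure on the unit sphere of $\mathcal S_0$. On this sphere, let $B(w,r)=\{u:\delta(u,w)\le r\}$ for $0<r<1$. This set consists of two opposite caps. Each projects along $w$ onto a $(d-1)$-dimensional disc of radius $r$, and projection does not increase area. Therefore
$$\sigma(B(w,r))\ge\frac{2v_{d-1}r^{d-1}}{d\,v_d}=\frac{c_d}{d}(2r)^{d-1}.\tag{5}$$

Let $U$ be the part of the sphere not covered by the sets $B(a,t/2)$, $a\in\mathcal A_0$. By (5), each inlier covers a fixed point with probability at least $q$. Independence and Fubini's theorem give
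$$\mathbb E\,\sigma(U)\le(1-q)^{s_0}\le e^{-s_0q}.$$

If $\sin\gamma_0>3t/4$, some point $w$ of the sphere has $\delta(w,a)>3t/4$ for every inlier $a$. The triangle inequality gives $B(w,t/4)\subset U$, so $\sigma(U)\ge2^{1-d}q$ by (5). Markov's inequality completes the proof. ∎

#### 3) Final proof

If (4) fails, then either $\sin\gamma_0>3t/4$ or one of the $\lambda d\rho$ outliers is within $3t/4$ of $\mathcal S_0$. Hence
$$1-p\le2^{d-1}e^{-s_0q}/q+\lambda d\rho\,2^dt^{D-d}.\tag{6}$$
Choose $t^{d-1}=\rho^{-1/2}$. Then $q=c_d/(d\sqrt\rho)$ and $s_0q=c_d\sqrt\rho$, so (6) is exactly (2).

To obtain (3), compare term by term. The first error term of (2) is at most half of the first error term of (3), because $C\le c_d$. For the second, use $\rho\ge1$ and
$$\frac{D-d}{2(d-1)}-1\ \ge\ \frac{D-d}{2d}-1\ =\ \frac D{2d}-\frac32\ \ge\ k .$$
This proves Theorem 2. ∎

**Remark.** Fix $D$, $d$ and $\lambda$, and let $\rho\to\infty$. Taking $t^{d-1}=2\log\rho/(c_d\rho)$ in (6) gives
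$$1-p=O\Big(\rho^{-1}+\rho\,(\log\rho/\rho)^{\frac{D-d}{d-1}}\Big).$$
So $p\to1$ as soon as $D\ge2d$. The corresponding conclusion in [1] requires $D>2d^2$.

## V. Applications

### A. Sparse recovery

If the atoms of $\mathcal A_0$ are linearly independent, the subspace-sparse representation is unique. Theorem 1 then gives exact recovery of every coefficient vector supported on $\mathcal A_0$.

Let $\mu$ be the largest absolute inner product between distinct atoms. It is shown in [1] that $\mu<1/(2s_0-1)$ implies independence and the PRC for any $s_0$ atoms $\mathcal A_0$. This also has a proof without dual points.

By Gershgorin's theorem, the least eigenvalue $\ell$ of $A_0^\top A_0$ satisfies $\ell\ge1-(s_0-1)\mu>s_0\mu$, which gives independence. For $y\in\mathcal S_0$,
$$\ell\|y\|_2^2\le\|A_0^\top y\|_2^2\le s_0\|A_0^\top y\|_\infty^2 .$$
Applied to unit vectors $y$, this gives $\cos^2\gamma_0\ge\ell/s_0>\mu$. Applied to $y=Pa$ for an outlier $a$, it gives $\cos^2s(a,\mathcal S_0)\le s_0\mu^2/\ell\le\mu$. The PRC follows.

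### B. Sparse classification

Choose subspaces $\mathcal S_1,\dots,\mathcal S_n$ independently and uniformly, with dimensions $2\le d_i<D$. Sample $s_i=\rho_id_i\ge d_i$ independent uniform unit vectors from $\mathcal S_i$, and put $p_i=s_i/\sum_js_j$.

Conditionally on $\mathcal S_i$, every atom of another class is uniform on $\mathbb S^{D-1}$. Theorem 2 assumes no independence among outliers, so it applies to class $i$ with $\lambda=1/p_i-1$. By a union bound, both algorithms represent every signal in every $\mathcal S_i$ using only atoms of class $i$, with probability greater than
$$1-\sum_{i=1}^n\left(\frac{d_i2^{d_i}}{C_i}\sqrt{\rho_i}\,e^{-C_i\sqrt{\rho_i}}+\frac{d_i(2e)^{d_i}}{p_i\,\rho_i^{D/(2d_i)-d_i}}\right)$$
for any $0<C_i\le c_{d_i}$. This contains the randomized classification guarantee of [1].

## VI. Related Works and Future Directions

### A. Related works and comparison

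**Deterministic result.** The two conditions are due to You and Vidal [1], [2], who built on the geometric analysis of Soltanolkotabi and Candès [4]. In [1], BP is treated through optimal dual solutions and a criterion quoted from Elhamifar and Vidal [5]. OMP has a separate argument using a Minkowski functional.

Robinson, Vidal and You [6] later showed that their universal dual condition for BP is equivalent to their universal residual condition for OMP. The factorization in Lemma 1 is the primal form of these conditions. Kaba et al. [7] gave a necessary and sufficient nullspace condition, together with geometric forms of it.

Sections III-B and III-C follow Tropp's exact recovery argument [8], with $M$ in place of $A_0^\dagger A_c$. We claim no new deterministic condition. The gain in that section is a direct proof from (1) alone.

**Randomized result.** The only earlier proof known to us is the one in [1]. We keep its plan of separating the two sides of the condition by a threshold of order $\rho^{-1/(2(d-1))}$. The steps compare as follows.

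| Step | Proof in [1] | Proof here |
|---|---|---|
| Outliers | Count of dual points, upper bound on cap area, union bound over pairs, binomial estimate | One determinant |
| Inliers | Lower bound on cap area, maximal packing, covering number, union bound over the net | Lower bound on cap area, Markov's inequality |
| Threshold | Depends on $D$ through ball volumes and must be shown to exist | $t^{d-1}=\rho^{-1/2}$ |
| Conclusion | DRC, for $D>2d^2$ | PRC, with smaller error terms, for $D>d$ |

The individual tools are classical. Computing an expected uncovered measure by Fubini's theorem goes back to Robbins [9]. Shrinking the caps is standard in random covering problems; see Flatto and Newman [10], and Reznikov and Saff [11] for sharp asymptotics. Lemma 2 is a tail bound of the kind that Dasgupta and Gupta [12] prove with moment generating functions. Our proof of it is in the spirit of the volume arguments for caps of Ball [13] and Tkocz [14]. The contribution here is to apply such an estimate to the whole subspace, which removes the dual points from the probabilistic analysis and improves the bound.

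### B. Future directions

Since $c_d$ decays exponentially in $d$, the bound (2) is informative only for exponentially large $\rho$, as is the bound in [1]. Smaller samples need a different estimate of $\gamma_0$. It would also be interesting to know how far the DRC remains likely below $D=2d$.

## VII. Conclusion

Under the DRC, each projected outlier can be replaced by inliers at a smaller $\ell_1$ cost, so neither BP nor OMP uses it. In the random model, two volume comparisons show that even the PRC holds with at least the probability previously established for the DRC.

## Appendix: The constant $C(D,d)$

Assume $d\ge2$ and $D>2d^2$ as in [1], so that $D\ge9$. Log-convexity of the Gamma function gives
$$\Gamma(\tfrac{n+1}2)^2\le\Gamma(\tfrac n2)\,\Gamma(\tfrac n2+1)=\tfrac2n\,\Gamma(\tfrac n2+1)^2,$$
which is equivalent to
$$v_{n-1}/v_n\ge\sqrt{n/(2\pi)}.\tag{7}$$

Taking $n=d$ in (7) gives $c_d\ge2^{1-d}\sqrt{2d/\pi}$. Hence (3) holds with
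$$C(D,d)=\Big(1-\frac1{20D}\Big)\,2^{1-d}\sqrt{2d/\pi}.$$
This constant is strictly increasing in $D$, strictly decreasing in $d$, and larger than $0.79\sqrt d/2^{d-1}$. It therefore has every property in the statement of [1, Theorem 9].

The proof in [1] uses the value
$$c_d\,(v_D/v_{D-1})^{(d-1)/(D-1)}.$$
Taking $n=D$ in (7) shows that this is less than $c_d$, so (3) holds for it as well. We treat the two constants separately because this one is not monotone in $D$ over the whole range. For $d=2$ it equals $\frac2\pi(\frac{256}{315})^{1/8}\approx0.6203$ at $D=9$ and $\frac2\pi(\frac{63\pi}{256})^{1/9}\approx0.6187$ at $D=10$.

## References

[1] C. You and R. Vidal, "Subspace-sparse representation," arXiv:1507.01307, 2015.

[2] C. You and R. Vidal, "Geometric conditions for subspace-sparse recovery," *Proc. ICML*, PMLR 37, pp. 1585–1593, 2015.

[3] G. M. Ziegler, *Lectures on Polytopes*. Springer, 1995.

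[4] M. Soltanolkotabi and E. J. Candès, "A geometric analysis of subspace clustering with outliers," *Ann. Statist.*, vol. 40, 2012.

[5] E. Elhamifar and R. Vidal, "Sparse subspace clustering: Algorithm, theory, and applications," *IEEE Trans. Pattern Anal. Mach. Intell.*, vol. 35, 2013.

[6] D. P. Robinson, R. Vidal and C. You, "Basis pursuit and orthogonal matching pursuit for subspace-preserving recovery: Theoretical analysis," arXiv:1912.13091.

[7] M. D. Kaba, C. You, D. P. Robinson, E. Mallada and R. Vidal, "A nullspace property for subspace-preserving recovery," *Proc. ICML*, PMLR 139, pp. 5180–5188, 2021.

[8] J. A. Tropp, "Greed is good: Algorithmic results for sparse approximation," *IEEE Trans. Inf. Theory*, vol. 50, 2004.

[9] H. E. Robbins, "On the measure of a random set," *Ann. Math. Statist.*, vol. 15, 1944.

[10] L. Flatto and D. J. Newman, "Random coverings," *Acta Math.*, vol. 138, 1977.

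[11] A. Reznikov and E. B. Saff, "The covering radius of randomly distributed points on a manifold," arXiv:1504.03029, 2015.

[12] S. Dasgupta and A. Gupta, "An elementary proof of a theorem of Johnson and Lindenstrauss," *Random Structures Algorithms*, vol. 22, 2003.

[13] K. Ball, "An elementary introduction to modern convex geometry," in *Flavors of Geometry*. Cambridge Univ. Press, 1997.

[14] T. Tkocz, "An upper bound for spherical caps," *Amer. Math. Monthly*, vol. 119, 2012.
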